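# Convexifying Projections for Simultaneous Perturbation Methods on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based staffing algorithms tune a continuous parameter and project it at random onto integer staffing levels. The projections in use can turn a convex cost into an expected cost with local minima far from optimal. We ask whether a projection that knows nothing about the cost can keep it convex, and how much noise this requires.

We construct an explicit coordinatewise projection that convexifies all integrally convex costs, including M♮-convex costs, and their sums. Its rounding error does not grow with the staffing range $W$. The least possible error is proportional to an arithmetic parameter of the costs, up to absolute constants in every dimension. We also characterize the convexifiable families of polyhedral costs that are closed under translation, rescaling and adding linear functions.

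For arbitrary convex costs, convexification is impossible, and the best achievable excess cost at stationary points has order $W^{1/3}$ in fixed dimension. For sums of M♮-convex costs in $N$ variables, the excess is $O(N^3)$ times the sum of their Lipschitz constants. These bounds give global guarantees for a primal-dual algorithm with two simulations per iteration.

## 1 Introduction

A staffing plan assigns an integer number of workers to each pair of a shift and a skill level. Its cost is often available only through simulation. Prashanth et al. (2013) optimize such plans by running simultaneous perturbation stochastic approximation (SPSA) on a continuous parameter $\theta$. Before each simulation, a *generalized projection* $\Gamma$ turns $\theta$ into a nearby integer plan. When the simulations are independent replications, the cost $L$ is thereby replaced with
$$F(\theta)=E\,L(\Gamma(\theta)).$$

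Their projection is designed for smoothness, and it does not preserve convexity. Consider two interchangeable shifts with total demand $W$ and unequal wages:
$$L(x)=|x_1+x_2-W|+x_1/2 .$$
Every integer plan with $x_1+x_2=W$ is a local minimum of $F$, including $(W,0)$, whose cost exceeds the optimum by $W/2$. Under fully randomized rounding to neighbouring integers, these local minima are strict.

We consider the problem of choosing $\Gamma$, independently of the cost, so that this cannot happen.

### 1.1 Contributions to theory and methodology

We introduce the *order* $\kappa$ of a cost, which bounds the length of the lattice steps needed to certify its convexity. We measure a projection by its *width*, the mean rounding error per coordinate, and by its *defect*, which bounds the excess cost at stationary points of $F$. For $\ell$-Lipschitz costs in dimension $N\ge2$, we obtain the following.

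| Costs | Width for exact convexity | Best defect |
|---|---|---|
| Sums of costs of order $\kappa$ | between $\kappa/6$ and $12\kappa$ | at most $12N\kappa\ell$ |
| Sums of integrally convex costs | at most $12N^{N^2}$ | bounded independently of $W$ |
| Sums of M♮-convex costs | at most $12N^{(N+1)/2}$ | at most $850N^3\ell$ |
| All convex costs | no finite width | $\Theta_N(W^{1/3})\,\ell$ |

In the third row, $\ell$ is the sum of the Lipschitz constants of the summands. A single one-parameter family of projections gives all the upper bounds. The lower bounds allow dependent coordinates, bias and arbitrary dependence on $\theta$.

### 1.2 Contributions to practice

Our projection rounds coordinates independently and supplies its own unbiased gradient estimate. It needs no decomposition of the cost into summands. For instance, suppose each hour contributes an M♮-convex function of the numbers of workers on duty at three skill levels. Then one fixed width convexifies the total cost for any number of shifts and any pattern of overlap.

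The constants have not been optimized, and the guarantees are informative when $W$ is large. We report no experiments and make no claim that the particular cost used by Prashanth et al. is convex.

## 2 Related Work

### 2.1 Discrete Convexity

The Lovász extension is an expectation under a cost-independent rounding. It is convex for submodular functions and, applied cube by cube, for L♮-convex functions (Lovász 1983; Murota 2003). The convex envelopes of M♮-convex and integrally convex functions use weights that depend on the function. See Murota and Tamura (2022) for these classes.

The closest earlier idea is the *convex rounding* of Dughmi, Roughgarden and Yan (2011), whose Poisson scheme makes matroid rank sums concave. Its integer analogue, $\Gamma_i(\theta)\sim\mathrm{Poisson}(\theta_i)$, has error of order $\sqrt W$. Our error is independent of $W$, and we prove matching lower bounds in terms of the order.

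Several ingredients are borrowed:

- Certifying convexity through mixed differences comes from spline theory (Dahmen and Micchelli 1988; Jüttler 1997).
- Sign-compatible decompositions come from Rockafellar (1969), and Murota, Saito and Weismantel (2004) used them for convex integer programs.
- Band-limited densities are classical in quantization (Widrow and Kollár 2008).
- One step of Theorem 5 adapts the proximity argument of Moriguchi, Murota and Shioura (2002).

### 2.2 Stochastic Optimization

SPSA is due to Spall (1992). Bhatnagar, Mishra and Hemachandra (2011) and Prashanth et al. (2013) combine it with randomized projections and study local convergence. Lim (2012) and Zhang, Zheng and Lavaei (2023) obtain global convergence for multimodular and L♮-convex costs, respectively. They reach the exact optimum on those classes, whereas we treat wider classes with an additive error. Our update rule combines likelihood ratio gradients (Glynn 1990) with stochastic saddle point iteration (Nemirovski et al. 2009).

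Section 3 formulates the problem, Section 4 presents the projection and the algorithm, and Section 5 states the results. All proofs are in the Appendix.

## 3 Problem Formulation

We work with the following objects, for $N\ge2$.

- The plans $\mathcal D=\{0,\dots,W\}^N$, with $W\ge 1$, and their convex hull $\bar{\mathcal D}$.
- A cost $L:\mathbb Z^N\to\mathbb R$, with differences $D_uL(k)=L(k+u)-L(k)$. A function on $\mathbb R^N$ defines a cost by restriction. Lipschitz constants refer to the $\ell_1$ norm.
- A *projection* $\Gamma$, which assigns to each $\theta\in\mathbb R^N$ the law of an integrable random vector $\Gamma(\theta)\in\mathbb Z^N$.
- The *extension* $F(\theta)=E\,L(\Gamma(\theta))$. We say that $\Gamma$ *convexifies* $L$ if $F$ is convex on $\mathbb R^N$. This property passes to sums of costs.

### 3.1 The Objective

The *width* of $\Gamma$ is
$$\rho(\Gamma)=\sup_{\theta,i}E|\Gamma_i(\theta)-\theta_i|.$$
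When $F$ is differentiable, the *defect* is
$$\varepsilon(\Gamma,L)=\sup_{\theta\in\bar{\mathcal D},\,y\in\mathcal D}\big\{F(\theta)+\nabla F(\theta)\cdot(y-\theta)-L(y)\big\}.\tag{1}$$

Every stationary point of $F$ on $\bar{\mathcal D}$ satisfies $F(\theta)\le\min_{\mathcal D}L+\varepsilon(\Gamma,L)$. If $E\,\Gamma(\theta)=\theta$, any $\theta$ can be made stationary by adding a linear function to $L$. In that case the defect is exactly the worst excess at a stationary point, over all linear wage terms.

The defect is subadditive in $L$. If $L$ is $\ell$-Lipschitz and $F$ is convex, the defect is at most $N\rho(\Gamma)\ell$.

### 3.2 The Costs

**Definition.** A cost $L$ has *order* $\kappa$ if every $v\in\mathbb R^N$ is a nonnegative combination of integer vectors $u_1,\dots,u_m$ such that
$$\|u_i\|_1\le\kappa\quad\text{and}\quad D_{u_i}D_{u_j}L\ge0\ \text{ on }\mathbb Z^N\qquad\text{for all }i,j.$$

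A convex function on $\mathbb R^N$ *has normals in* $\mathcal A$ if it is affine on each cell of a locally finite arrangement of hyperplanes with normals in $\mathcal A$.

A cost is *integrally convex* if its convex envelopes on the unit cubes together form a convex function. Write $e_0=0$. A cost is *M♮-convex* if, whenever $y_i>x_i$, there is a $j$ with $j=0$ or $y_j<x_j$ such that
$$L(y)+L(x)\ge L(y-e_i+e_j)+L(x+e_i-e_j).\tag{2}$$

We use three facts from Murota (2003, Chapters 4–7):

- An M♮-convex cost has a convex extension with normals in $\{0,1\}^N$.
- An L♮-convex cost has a convex extension with normals $e_i$ and $e_i-e_j$.
- Adding a separable convex function preserves M♮-convexity.

**Lemma 1.**

(i) A convex function with normals in a finite set $\mathcal A\subset\mathbb Z^N$ has order $N\Delta$. Here $\Delta\ge1$ bounds the absolute minors of size at most $N-1$ of the matrix with rows $\mathcal A$.

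(ii) L♮-convex, M♮-convex and integrally convex costs have orders $N$, $N^{(N+1)/2}$ and $N^{N^2}$, respectively.

(iii) If $\psi$ has order $\kappa$ and $S_1,\dots,S_B$ are disjoint and nonempty, then $\psi(\sum_{i\in S_1}x_i,\dots,\sum_{i\in S_B}x_i)$ has order $\max(2,\kappa)$.

(iv) A $C^2$ function whose Hessian is everywhere positive definite with condition number at most $K$ has order $N(1+\sqrt{K+1})$.

By (i) and (iii), each hourly cost in Section 1.2 has order $3$.

### 3.3 Assumptions

**(A1)** Every cost, and every summand of a cost, is finite on $\mathbb Z^N$ and grows at most quadratically.

**(A2)** The objective $J_0$ and the constraint functions $J_1,\dots,J_r$ are Lipschitz. Given the past, a simulation at $k$ returns unbiased estimates $\hat J_j(k)$ with uniformly bounded variance.

We assume (A1) throughout. Only Theorem 6 uses (A2).

**Remark.** An $\ell$-Lipschitz cost given only on $\mathcal D$ can be extended by
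$$L(\Pi k)+\ell\|k-\Pi k\|_1=\min_{y\in\mathcal D}\{L(y)+\ell\|k-y\|_1\},$$
where $\Pi$ clips to $\bar{\mathcal D}$. Thus one simulates an admissible plan and adds a known penalty. This extension preserves L♮- and M♮-convexity (Murota 2003) and integral convexity (Moriguchi and Murota 2019). Its continuous version preserves ordinary convexity. It may increase the order of a particular cost.

## 4 Our Algorithm

### 4.1 The Projection

For $R\ge6$, let $w$ be the probability density
$$w(x)\ \propto\ \left(\frac{\sinh^2 1+\sin^2(x/R)}{1+(x/R)^2}\right)^{2},$$
and put $\mathbf w(x)=\prod_iw(x_i)$. Define $\Gamma_R$ by
$$P(\Gamma_R(\theta)=k)=\mathbf w(\theta-k),\qquad k\in\mathbb Z^N.$$

**Lemma 2.** These probabilities sum to one, and $E\,\Gamma_R(\theta)=\theta$. Each coordinate has variance less than $4R^2$, so $\rho(\Gamma_R)\le2R$. Moreover,
$$|w^{(j)}|\le(12/R)^j\,w\qquad(j\ge0).\tag{3}$$

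### 4.2 Gradient Estimate and Update Rule

We wish to minimize $J_0$ subject to $J_j\le0$ for $j=1,\dots,r$. Fix a multiplier bound $\Lambda$, and write $\hat{\mathcal L}(k,\lambda)=\hat J_0(k)+\sum_{j\ge1}\lambda_j\hat J_j(k)$.

At iteration $t$, draw $X(t)=\Gamma_R(\theta(t))$ and simulate at $X(t)$ and at $\lfloor\theta(t)\rfloor$. Then set
$$
\begin{aligned}
\theta_i(t+1)&=\Pi_{[0,W]}\Big(\theta_i(t)-b\,\big[\hat{\mathcal L}(X(t),\lambda(t))-\hat{\mathcal L}(\lfloor\theta(t)\rfloor,\lambda(t))\big]\,\tfrac{w'}{w}\big(\theta_i(t)-X_i(t)\big)\Big),\\
\lambda_j(t+1)&=\Pi_{[0,\Lambda]}\big(\lambda_j(t)+b\,\hat J_j(X(t))\big).
\end{aligned}\tag{4}
$$
The rounding error acts as the simultaneous perturbation.

## 5 Notes on Convexity and Convergence

### Step 1: From differences to derivatives

The first lemma holds for all short lattice directions at once. This is what keeps the width independent of the dimension and of the number of directions.

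**Lemma 3.** Let $u,u'$ be nonzero integer vectors of $\ell_1$ norm at most $R/6$. There are positive functions $q_u$ and $q_{u,u'}$ such that, under $\Gamma_R$, every cost satisfies
$$\partial_uF(\theta)=\sum_kq_u(\theta-k)\,D_uL(k),\qquad \partial_u\partial_{u'}F(\theta)=\sum_kq_{u,u'}(\theta-k)\,D_uD_{u'}L(k).$$
Further, $q_u\le4\mathbf w$ and $\sum_kq_u(\theta-k)=1$.

**Theorem 1.** If $R\ge6\kappa$, then $\Gamma_R$ convexifies every finite sum of costs of order $\kappa$. In particular, one projection of finite width convexifies all sums of integrally convex costs in $N$ variables.

### Step 2: Optimality of the width

**Theorem 2.** Let $\kappa$ and $H$ be positive integers.

(i) A projection that convexifies all Lipschitz costs of order $\kappa$ has width at least $\kappa/6$.

(ii) The least width needed to convexify all convex functions with normals in $\{-H,\dots,H\}^N$ lies between $H^{N-1}/4$ and $12N^{(N+1)/2}H^{N-1}$.

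(iii) Suppose that $\Gamma$ has finite width and independent coordinates, and that the law of $\Gamma_i(\theta)$ depends only on $\theta_i$ and has finite support. Then $\Gamma$ fails to convexify some cost of order $2$.

Part (iii) explains why $w$ has unbounded support.

### Step 3: The families that can be convexified

A *polyhedral* cost is a maximum of finitely many affine functions. Its *kink normals* are the jumps of its gradient across the facets between its regions of linearity.

**Theorem 3.** Let $\mathcal F$ be a family of polyhedral costs that is closed under adding linear functions and under $L\mapsto L(t\,\cdot+\,y)$, for $t>0$ and $y\in\mathbb R^N$. Some projection of finite width convexifies all of $\mathcal F$ if and only if the kink normals of its members lie on finitely many lines, each spanned by an integer vector.

### Step 4: Stationary points without exact convexity

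By Theorem 3, no projection of finite width convexifies every convex cost. The next result determines how the best defect grows with $W$.

**Theorem 4.**

(i) For $R=6(NW)^{1/3}$, every convex $\ell$-Lipschitz function on $\mathbb R^N$ satisfies
$$\varepsilon(\Gamma_R,L)\le27N^{4/3}W^{1/3}\ell.$$

(ii) For every projection with differentiable extensions, the supremum of $\varepsilon(\Gamma,L)$ over convex $1$-Lipschitz functions is at least $W^{1/3}/33-1$.

For M♮-convex costs, an absolute width already removes the dependence on $W$.

**Theorem 5.** If $L$ is a finite sum of M♮-convex costs whose Lipschitz constants add up to $\ell$, then $\varepsilon(\Gamma_{12},L)\le850N^3\ell$.

### Step 5: A global guarantee for the algorithm

Let $d$ be the Euclidean diameter of $\bar{\mathcal D}\times[0,\Lambda]^r$. Let $V^2$ bound the conditional second moment of the vector multiplying $b$ in (4). It is finite by (A2) and Lemma 2. Write
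$$\bar J_j=\frac1n\sum_{t=1}^nE\,J_j(X(t)).$$

**Theorem 6.** Suppose that $\varepsilon(\Gamma_R,J_j)\le\varepsilon$ for $j=0,\dots,r$, and take $b=d/(V\sqrt n)$. From any starting point in $\bar{\mathcal D}\times[0,\Lambda]^r$,
$$\bar J_0+\Lambda\sum_{j\ge1}(\bar J_j)^+\le J_0(y)+\varepsilon+\frac{dV}{\sqrt n}$$
for every $y\in\mathcal D$ that satisfies $J_j(y)\le-\varepsilon$ for all $j\ge1$.

## 6 Conclusions

A cost-independent projection can preserve convexity for all integrally convex costs, and the noise required is governed by the order of the costs. For arbitrary convex costs, the excess at stationary points can be reduced from order $W$ to order $W^{1/3}$, and no projection has a defect of smaller order.

We do not know whether a width polynomial in $N$ gives exact convexity for all M♮-convex costs. Theorem 5 gives a polynomial bound only for the defect. Another direction is to replace (A2) by a Markov model whose state carries over between simulations.

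## Appendix: Proofs

### Proof of Lemma 1

(i) We first show that
$$(a\cdot u)(a\cdot u')\ge0\ \text{ for all }a\in\mathcal A\quad\Longrightarrow\quad D_uD_{u'}L\ge0.\tag{5}$$
Follow a generic line in direction $u'$. At a hyperplane with normal $a$, the gradient jumps by $c\,\mathrm{sign}(a\cdot u')\,a$, where $c\ge0$ by convexity. Hence $\partial_uL$ does not decrease, and $\partial_uL(x+u')\ge\partial_uL(x)$ for almost every $x$. Integration along $u$ and continuity give (5).

Given $v$, form a cone as follows. For each $a\in\mathcal A\cup\{e_1,\dots,e_N\}$, impose $a\cdot z\ge0$ if $a\cdot v\ge0$, and $a\cdot z\le0$ otherwise. This cone is pointed and contains $v$, so $v$ is a nonnegative combination of its extreme rays. Each ray solves $N-1$ independent equations $a\cdot z=0$. By Cramer's rule it contains a nonzero integer vector with entries at most $\Delta$ in absolute value. Any two of these vectors satisfy (5).

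(ii) The L♮ normals form a totally unimodular matrix. For $0/1$ normals, Hadamard's inequality gives $\Delta\le N^{(N-1)/2}$.

The extension of an integrally convex cost is affine between the hyperplanes spanned by vertices of unit cubes. These have integer normals with entries at most $N^{N/2}$. A second use of Hadamard's inequality gives $\Delta\le N^{(N^2-1)/2}$.

(iii) Decompose the vector of block sums of $v$ using the order of $\psi$, and lift the pieces to one chosen coordinate in each block. The remainder has zero block sums. It is therefore a nonnegative combination of vectors $e_i-e_j$ within blocks and $\pm e_i$ outside them. Differences of the cost along these vectors vanish.

(iv) Scale $v\neq0$ to Euclidean length $\sqrt{N(K+1)}$, and take the vertices of a unit lattice cube containing it. Their $\ell_1$ norms are at most $N\sqrt{K+1}+N$. Each makes an acute angle with $v$ whose sine is at most $(K+1)^{-1/2}$. Any two therefore make an angle with cosine at least $(K-1)/(K+1)$.

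At each point the Hessian is a positive multiple of $I+M$, with $\|M\|\le(K-1)/(K+1)$. Thus $\partial_u\partial_{u'}L\ge0$ for any two vertices $u,u'$, and integration gives the claim. ∎

### Proof of Lemma 2

Let $S(z)=\sinh z/z=\frac12\int_{-1}^1e^{zs}ds$. Then $w(Rx)$ is a constant multiple of $S(1+\mathrm ix)^2S(1-\mathrm ix)^2$.

For $\operatorname{Re}z=1$ and $j\ge1$, integration by parts gives
$$|zS^{(j)}(z)|\le\cosh1+j\int_0^1s^{j-1}\cosh s\,ds\le2\cosh1 .$$
Since $|zS(z)|\ge\sinh1$ and $2\coth1<3$, we have $|S^{(j)}(z)|\le3^j|S(z)|$. The Leibniz rule for four factors yields (3).

The Fourier transform of $w$ is supported in $[-4/R,4/R]\subset(-2\pi,2\pi)$, and $w(x)=O(x^{-4})$. Poisson summation therefore gives
$$\sum_{k\in\mathbb Z}(t-k)^jw(t-k)=\int x^jw(x)\,dx\qquad(j=0,1,2).$$
The first two integrals are $1$ and $0$. The functions $(1+x^2)^{-2}$ and $x^2(1+x^2)^{-2}$ have equal integrals, so the third is at most $R^2\coth^41<4R^2$. ∎

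### Proof of Lemma 3

By (3), $|\partial_u^j\partial_{u'}^l\mathbf w|\le2^{j+l}\mathbf w$. Write
$$\tau(x)=\frac{x/2}{\sinh(x/2)}=\sum_jc_jx^j.$$
The Taylor coefficients of $(x/2)/\sin(x/2)$ are nonnegative. Hence $c_0=1$ and $\sum_j|c_j|2^j=1/\sin1<1.19$.

Define $\mathbf w_u=\tau(\partial_u)\mathbf w$ and $\mathbf w_{u,u'}=\tau(\partial_u)\tau(\partial_{u'})\mathbf w$ by their power series. Then
$$|\mathbf w_u-\mathbf w|\le0.19\,\mathbf w,\qquad|\mathbf w_{u,u'}-\mathbf w|\le0.42\,\mathbf w,\tag{6}$$
so both functions are positive.

Let $\delta_uf(x)=f(x+u/2)-f(x-u/2)$. Since $\mathbf w$ is entire, Taylor's formula gives $\delta_u=2\sinh(\partial_u/2)$ on $\mathbf w$ and its derivatives. All the series converge absolutely, so the identity $2\sinh(x/2)\tau(x)=x$ gives
$$\partial_u\mathbf w=\delta_u\mathbf w_u,\qquad\partial_u\partial_{u'}\mathbf w=\delta_u\delta_{u'}\mathbf w_{u,u'}.\tag{7}$$

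Inequality (3) also implies $\mathbf w(x+h)\le e^{12\|h\|_1/R}\mathbf w(x)$. Together with (A1) and the finite variance, this allows us to differentiate $F(\theta)=\sum_kL(k)\mathbf w(\theta-k)$ termwise and to shift the summation index. The two formulas follow from (7), with
$$q_u(x)=\mathbf w_u(x-u/2),\qquad q_{u,u'}(x)=\mathbf w_{u,u'}\big(x-(u+u')/2\big).$$

We have $q_u\le1.19\,e\,\mathbf w\le4\mathbf w$. Taking $L(k)=u\cdot k$ shows that $\sum_kq_u(\theta-k)=1$. ∎

### Proof of Theorem 1

It suffices to treat one cost of order $\kappa$. Write $v=\sum_it_iu_i$ as in the definition. By Lemma 3,
$$\partial_v^2F=\sum_{i,j}t_it_j\,\partial_{u_i}\partial_{u_j}F\ge0 .$$
The last assertion follows from Lemma 1(ii). ∎

### An invariance lemma

**Lemma 4.** Let $A$ have rows $a_1,\dots,a_s$. Suppose that $\Gamma$ has finite width and convexifies
$$L_c(x)=\max(0,\ a_1\cdot x-c_1,\ \dots,\ a_s\cdot x-c_s)$$
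for every $c\in\mathbb R^s$. Then the law of $A\Gamma(\theta)$ is the same for all $\theta\in\ker A$.

*Proof.* The extension $F_c$ stays within a bounded distance of $L_c$, which is constant on $\ker A$. A bounded convex function on a subspace is constant, so $F_c$ is constant there. Now
$$F_c(\theta)=\int_0^\infty\big[1-P(A\Gamma(\theta)\le c+t\mathbf 1)\big]dt.$$
The right derivative with respect to $c$ in direction $\mathbf 1$ recovers the joint distribution function of $A\Gamma(\theta)$. ∎

### Proof of Theorem 2

We may assume that the width $\rho$ is finite. For $1\le s\le N-1$, take $a_i=He_i+e_{i+1}$ for $i\le s$, and suppose that $\Gamma$ convexifies the corresponding functions $L_c$. The kernel of $A$ contains
$$u=(1,-H,\dots,(-H)^s,0,\dots,0).$$

For integer $x$, the vector $Ax$ determines $x_{s+1}$ modulo $H^s$. Let $g(t)=\operatorname{dist}(t,H^s\mathbb Z)$. By Lemma 4, $E\,g(\Gamma_{s+1}(\theta))$ is the same at $\theta=0$ and at $\theta=u/2$. Since $g$ is $1$-Lipschitz, the first value is at most $\rho$ and the second is at least $H^s/2-\rho$. Thus
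$$\rho\ge H^s/4.\tag{8}$$

(i) For $\kappa\ge2$, take $s=1$ and $H=\kappa-1$. The functions $L_c$ are convex along $e_2$, and constant along $e_1-He_2$ and along $e_i$ for $i\ge3$. Hence they have order $\kappa$, and (8) gives $\rho\ge(\kappa-1)/4$. Half-integer values of $\theta_i$ show that $\rho\ge1/2$ always. Together these bounds give $\rho\ge\kappa/6$.

(ii) Take $s=N-1$. The normals $a_i$ and $a_i-a_j$ have entries at most $H$ in absolute value, so (8) gives the lower bound. The upper bound follows from Lemma 1(i), Hadamard's inequality and Theorem 1.

(iii) Suppose that all costs of order $2$ are convexified. Let $P_t$ and $Q_t$ be the probability generating functions of $\Gamma_1$ and $\Gamma_2$ at parameter $t$. They are Laurent polynomials. Lemma 4 with the row $e_1+e_2$ gives $P_tQ_{-t}=P_0Q_0$.

A nonzero Laurent polynomial has finitely many divisors up to scalars and monomials. Since $P_t(1)=1$, only countably many distinct $P_t$ occur.

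On the other hand, both $x_1$ and $-x_1$ are convexified, so $E\,\Gamma_1$ is affine in $t$. It is nonconstant because the width is finite. It therefore takes uncountably many values, a contradiction. ∎

### Proof of Theorem 3

Sufficiency follows from Lemma 1(i) and Theorem 1.

For necessity, let $\Gamma$ have width $\rho<\infty$ and convexify $\mathcal F$. Let $y$ lie in the relative interior of a facet across which the gradient of some $L\in\mathcal F$ jumps from $p$ to $p+a$. For every $x_0$,
$$\frac{L(y+t(x-x_0))-L(y)}t-p\cdot(x-x_0)\ \longrightarrow\ \big(a\cdot(x-x_0)\big)^+\qquad(t\downarrow0).$$
The functions on the left are convexified, are uniformly Lipschitz and vanish at $x_0$. By dominated convergence the limit is convexified. Lemma 4 now shows that the law of $a\cdot\Gamma(\theta)$ is constant on $a^\perp$.

Normalize $\|a\|_\infty=1$ and fix an integer $Q>2\pi N\rho$. Dirichlet's approximation theorem provides an integer $1\le q\le Q^N$ and $z\in\mathbb Z^N$ such that $\xi=qa-z$ satisfies $\|\xi\|_\infty\le1/Q$. In particular, $0<\|z\|_\infty\le Q^N+1$.

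For integer $k$, we have $e^{2\pi\mathrm i\xi\cdot k}=e^{2\pi\mathrm iq\,a\cdot k}$. Hence $E\,e^{2\pi\mathrm i\xi\cdot\Gamma(\theta)}$ is constant on $a^\perp$. It differs from $e^{2\pi\mathrm i\xi\cdot\theta}$ by at most $2\pi N\rho/Q<1$.

If $\xi$ were not a multiple of $a$, then $e^{2\pi\mathrm i\xi\cdot\theta}$ would take both values $\pm1$ on $a^\perp$, which is impossible. So $a$ is parallel to $z$, and $z$ ranges over a finite set. ∎

### Proof of Theorem 4

(i) In one dimension, put $\tilde w=\tau(\partial)^2w$. By (6) and (3),
$$\tilde w\ge0.58\,w,\qquad|\tilde w'|\le1.42\,(12/R)\,w\le(30/R)\,\tilde w.$$
Let $h(x)=(1-|x|)^+$. By (7), $w$ and $h*\tilde w$ have the same second derivative. Both vanish at infinity, so they are equal, and $\tilde w$ is a probability density.

Let $\tilde{\mathbf w}$ be the product density, and let $IL$ be the multilinear interpolant of $L$ on the lattice. Then $F=IL*\tilde{\mathbf w}$. We compare $F$ with the convex function $G=L*\tilde{\mathbf w}$.

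We can write $IL(x)=E\,L(x+Z)$, where the coordinates of $Z$ are independent, centred and in $[-1,1]$. Such a $Z$ equals $E[\xi\mid Z]$ for a vector $\xi$ uniform on $\{\pm1\}^N$. Jensen's inequality gives $L(x)\le IL(x)\le E\,L(x+\xi)$.

Also, $\partial_i^2G=\partial_iL*\partial_i\tilde{\mathbf w}\le30\ell/R$. Adding the coordinates of $\xi$ one at a time, we obtain
$$0\le F(\theta)-G(\theta)\le E\,G(\theta+\xi)-G(\theta)\le15N\ell/R.$$
Because $IL-L\ge0$,
$$|\partial_i(F-G)|\le(30/R)(F-G)\le450N\ell/R^2.$$

Finally, $G(\theta)+\nabla G(\theta)\cdot(y-\theta)\le G(y)\le F(y)\le L(y)+2NR\ell$. Since $\|y-\theta\|_1\le NW$,
$$\varepsilon(\Gamma_R,L)\le\ell\Big(2NR+\frac{15N}R+\frac{450N^2W}{R^2}\Big).$$
Substituting $R=6(NW)^{1/3}$ proves (i).

(ii) We may assume $W\ge2$. Suppose that all the defects are at most $\varepsilon\ge0$, and put $\rho=\varepsilon+1$.

*The projection is concentrated.* Average the expression in (1) over the corners $y$ of a unit cube of $\bar{\mathcal D}$ containing $\theta$, with multilinear weights. This gives $F(\theta)\le IL(\theta)+\varepsilon$. Taking $L(x)=|x_i-\theta_i|$ shows that $E|\Gamma_i(\theta)-\theta_i|\le\rho$ on $\bar{\mathcal D}$.

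*The extensions are nearly constant along a valley.* Set
$$H=\lceil12\rho\rceil,\quad a=e_1/H+e_2,\quad u=He_1-e_2,\quad m=\lfloor W/(3H)\rfloor,$$
and let $\theta^0=\lfloor W/2\rfloor\mathbf 1$ and $\theta^1=\theta^0+u/2$. We show that $m\le4H^2$, and may assume $m\ge1$.

Let $F_c$ be the extension of the $1$-Lipschitz cost $L_c(x)=|a\cdot(x-\theta^0)-c|$. This cost is constant along $u$, and $F_c\ge L_c-2\rho$ on $\bar{\mathcal D}$. Apply (1) at $\theta=\theta^0+tu$, for $0\le t\le1/2$, with $y=\theta^0\pm mu\in\mathcal D$. We get $(\pm m-t)\,\partial_uF_c(\theta)\le3\rho$, so $|\partial_uF_c(\theta)|\le6\rho/m$. Hence
$$|F_c(\theta^1)-F_c(\theta^0)|\le3\rho/m\qquad\text{for every }c.\tag{9}$$

*The lattice distinguishes $\theta^0$ from $\theta^1$.* Let $\phi(s)=\operatorname{dist}(s,\mathbb Z)$ for $|s|\le H$, and $\phi(s)=0$ otherwise. Then $\phi(s)=\sum_j\gamma_j|s-j/2|$ with $\sum_j|\gamma_j|=4H$. Put $Y_l=a\cdot(\Gamma(\theta^l)-\theta^0)$ for $l=0,1$. By (9),
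$$E\,\phi(Y_1)-E\,\phi(Y_0)\le12H\rho/m.$$

On the other hand, $E|Y_l|\le2\rho$ and
$$Y_l\equiv\frac l2+\frac{\Gamma_1(\theta^l)-\theta^l_1}H\pmod1 .$$
Therefore $E\,\phi(Y_0)\le\rho/H$, while
$$E\,\phi(Y_1)\ge\frac12-\frac\rho H-\frac12P(|Y_1|>H)\ge\frac12-\frac{2\rho}H.$$
The difference is at least $1/4$, so $m\le48H\rho\le4H^2$.

It follows that $W<3H(m+1)\le15H^3\le15(13\rho)^3$. Hence $\rho>W^{1/3}/33$. ∎

### Proof of Theorem 5

By subadditivity, it suffices to treat one M♮-convex $\ell$-Lipschitz cost. Fix $\theta\in\bar{\mathcal D}$, and put
$$x=\lfloor\theta\rfloor,\quad p=\nabla F(\theta),\quad f(k)=L(k)-p\cdot k,\quad Y=\|\Gamma_{12}(\theta)-x\|_1 .$$
Lemma 2 gives $EY\le25N$. Lemma 3 gives $|p_i|\le\ell$, so $f$ is $2\ell$-Lipschitz. The expression in (1) equals $E\,f(\Gamma_{12}(\theta))-f(y)$, which is at most $2\ell\,EY+f(x)-f(y)$. It is therefore enough to prove
$$f(x)-\min_{\mathcal D}f\le32N^2\ell\,EY.\tag{10}$$

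*Slopes away from $x$.* Let $u=e_i-e_j$, with distinct $i,j\in\{0,\dots,N\}$. By (5) with $0/1$ normals, every M♮-convex cost $g$ has the following property:
$$D_ug\ \text{ is nondecreasing along }e_i-e_l\text{ and }e_l-e_j,\qquad l=0,\dots,N.\tag{11}$$

Let $T\ge0$ be an integer. An integer vector $z$ with $\|z\|_1\le T$ is a sum of at most $T$ vectors $e_l-e_{l'}$, and
$$u-(e_l-e_{l'})=(e_i-e_l)+(e_{l'}-e_j).$$
So $Tu-z$ is a sum of directions from (11), and $D_uf(x+z)\le D_uf(x+Tu)$.

Lemma 3 gives $\sum_kq_u(\theta-k)D_uf(k)=0$. Split this sum according to whether $\|k-x\|_1\le T$. Using $|D_uf|\le4\ell$ and $q_u\le4\mathbf w$, we obtain
$$D_uf(x+Tu)\ge-32\ell\,P(Y>T).\tag{12}$$

*Proximity of penalized minimizers.* For $\eta>0$, let $T=T(\eta)$ be the least nonnegative integer with $32\ell\,P(Y>T)<\eta$. The cost $f_\eta=f+\eta\|\cdot-x\|_1$ is M♮-convex. By (12), $D_uf_\eta(x+Tu)>0$ for every $u$ as above.

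Let $y$ minimize $f_\eta$ on $\mathcal D$, and suppose that $y_i-x_i>NT$ for some $i$. Starting from $x^0=x$, apply (2) repeatedly to $y$ and $x^t$. Both exchanged points lie in $\mathcal D$. We obtain $NT+1$ steps
$$x^{t+1}=x^t+e_i-e_{j_t},\qquad f_\eta(x^{t+1})\le f_\eta(x^t).$$

There are $N$ possible values of $j_t$, so some $j$ occurs $T+1$ times. Put $u=e_i-e_j$. Just before its $(T+1)$st occurrence, $x^t$ equals $x+Tu$ plus a sum of vectors $e_i-e_l$. By (11), $D_uf_\eta(x^t)>0$, a contradiction. The case $x_i-y_i>NT$ is symmetric. Hence $\|y-x\|_1\le N^2T(\eta)$.

*Integration over the penalty.* The function $\varphi(\eta)=\min_{\mathcal D}f_\eta$ is continuous and piecewise linear. Wherever it is differentiable, its derivative is $\|y-x\|_1$ for a minimizer $y$. For $\eta>32\ell$ we have $T(\eta)=0$, so $\varphi(\eta)=f(x)$. Consequently,
$$f(x)-\min_{\mathcal D}f\le N^2\int_0^\infty T(\eta)\,d\eta=32N^2\ell\sum_{T\ge0}P(Y>T).$$
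The last sum is $EY$, which proves (10). ∎

### Proof of Theorem 6

Let $F_j$ be the extension of $J_j$, and let $z(t)=(\theta(t),\lambda(t))$. The score $w'/w$ in (4) has conditional mean zero, and multiplying it by $J_j(X(t))$ gives an unbiased estimate of $\partial_iF_j$. Thus (4) is a projected step along minus an unbiased estimate of
$$g(z)=\Big(\nabla F_0(\theta)+\sum_{j\ge1}\lambda_j\nabla F_j(\theta),\ -F_1(\theta),\dots,-F_r(\theta)\Big).$$

Fix $z^*=(y,\lambda^*)$ with $\lambda^*\in[0,\Lambda]^r$. Expanding $\|z(t+1)-z^*\|^2$ and summing over $t$ gives
$$\frac1n\sum_{t=1}^nE\big[g(z(t))\cdot(z(t)-z^*)\big]\le\frac{d^2}{2bn}+\frac{bV^2}2=\frac{dV}{\sqrt n}.$$

By (1), $\nabla F_j(\theta)\cdot(\theta-y)\ge F_j(\theta)-J_j(y)-\varepsilon$. Since $J_j(y)\le-\varepsilon$ for $j\ge1$,
$$g(z)\cdot(z-z^*)\ge F_0(\theta)+\sum_{j\ge1}\lambda_j^*F_j(\theta)-J_0(y)-\varepsilon.$$
Now use $E\,F_j(\theta(t))=E\,J_j(X(t))$, and choose $\lambda^*_j=\Lambda$ if $\bar J_j>0$ and $\lambda_j^*=0$ otherwise. ∎
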